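# How Far Tsallis Information Diagrams Are from Positive: Extremal Bounds for Hu's Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu's theorem represents the information shared by several random variables as a signed measure on a Venn diagram. Lang, Baudot, Quax, and Forré extended it to many information functions, including the Tsallis entropy of index $\alpha$. For integers $\alpha\ge2$, the measure is nonnegative. We determine how badly this fails at every other index $\alpha>1$. For $n$ random variables with finitely many values, the largest possible interaction information, of either sign, is $2^ne^{-\Theta(\sqrt{\alpha n})}$ times the joint entropy. The largest possible negative mass of the diagram is $3^ne^{-\Theta(\sqrt{\alpha n})}$ times the joint entropy. The implied constants are absolute, and $n$ must be sufficiently large in terms of $\alpha$. The lower bounds come from explicit, small perturbations of independent coin flips. The upper bounds give linear inequalities that hold for Tsallis entropy and fail for Shannon entropy.

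## 1 Introduction

An information diagram displays the entropies of $n$ random variables as the sizes of $n$ overlapping disks. By Hu's theorem [10, 19], these sizes come from a measure $\mu$. The whole diagram has the joint entropy as its measure, and the intersection of all disks has the interaction information $I_n$. Since $\mu$ is signed, a part of the diagram can be much larger than the whole.

Lang, Baudot, Quax, and Forré [13] derived such diagrams from the chain rule. One of their examples is Tsallis entropy [18], and they call for a better understanding of negative interaction terms [13, Sections 5.1 and 6.3]. Tsallis entropy of index $\alpha>1$ is a natural place to hope for a stronger theorem. It is bounded by $1/(\alpha-1)$, it satisfies the basic Shannon inequalities [4, 8], and for $\alpha=2$ its diagram is a nonnegative measure [6].

We ask how much of this positivity survives at other indices. The answer has three regimes:

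| Index | Largest value of $\lvert I_n\rvert$ per unit of joint entropy |
|---|---|
| $0<\alpha\le1$ | $2^n/n^{O(1)}$ |
| $\alpha=2,3,4,\dots$ | $1$ |
| non-integer $\alpha>1$, for $n\ge n_0(\alpha)$ | $2^ne^{-\Theta(\sqrt{\alpha n})}$ |

The first two rows are elementary. Our contribution is the third row, together with its analog for the total negative mass. The lower bound rules out any version of Hu's theorem at these indices with a nonnegative measure, or with a measure of subexponential total variation. The upper bound shows that our examples are optimal up to an absolute constant in the exponent $\sqrt{\alpha n}$. We do not determine the best such constant.

The closest earlier work concerns signs. Down and Mediano [5] study when Shannon interaction information has a fixed sign. Baslingker and Dan [2] study which powers of a completely monotone function on a finite lattice remain completely monotone. We know of no earlier estimate for the size of Tsallis interaction information at non-integer $\alpha>1$ beyond what the Shannon inequalities imply, and by the first row these save at most a polynomial factor from $2^n$. Section 5.2 describes the origins of our techniques.

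Section 2 sets up Tsallis information diagrams and treats the elementary regimes. Section 3 states the main theorem and constructs the examples. Section 4 obtains the upper bound by counting projections of codes. A discussion follows in Section 5, and the longer proofs are in the appendices.

### Preliminaries and Notation

All random variables take finitely many values. We write $[n]=\{1,\dots,n\}$, $I^c=[n]\setminus I$, and $X_S=(X_i)_{i\in S}$. We use $\ln$ for the natural logarithm, $\log$ for the binary one, and $\mathrm i$ for the imaginary unit. The Tsallis index, called $q$ in [13], is $\alpha$ here. Constants in $O(\cdot)$ and rates in $o(\cdot)$ may depend on fixed parameters such as $\alpha$, but never on the alphabets or the distribution.

## 2 Preliminaries on Tsallis Information Diagrams

### 2.1 Entropy, Interaction Information, and Hu's Measure

Let $X_1,\dots,X_n$, with $n\ge1$, have joint law $P$. For $\alpha>0$, set
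$$
Z_\alpha(S):=\sum_{x}P(X_S=x)^\alpha,\qquad I_1(X_S):=\frac{1-Z_\alpha(S)}{\alpha-1}.
$$
At $\alpha=1$, we let $I_1$ be Shannon entropy. Conditioning is given by $(Y.F)(P)=\sum_yP(Y=y)^\alpha F(P|_{Y=y})$, and the chain rule $I_1(XY)=I_1(X)+X.I_1(Y)$ holds. We denote the joint entropy by $h:=I_1(X_{[n]})$. The chain rule gives $0\le I_1(X_S)\le h$.

The diagram has one atom $p_I$ for each nonempty $I\subseteq[n]$. By the generalized Hu theorem [13, Theorem 3.2], for $I=\{i_1,\dots,i_k\}$ we have
$$
\mu(p_I)=X_{I^c}.I_k(X_{i_1};\dots;X_{i_k})=\sum_{K\subseteq I}(-1)^{|K|+1}I_1(X_{K\cup I^c}).\tag{1}
$$
We abbreviate $I_n:=I_n(X_1;\dots;X_n)=\mu(p_{[n]})$. For $\alpha\ne1$, Equation (1) becomes
$$
(\alpha-1)\,\mu(p_I)=\sum_{K\subseteq I}(-1)^{|K|}Z_\alpha(K\cup I^c).\tag{2}
$$

**Definition 2.1 (Extremal Ratios).** Set
$$
A_n^{\pm}(\alpha):=\sup\frac{\pm I_n}{h},\qquad V_n(\alpha):=\sup\frac1h\sum_{\emptyset\ne I\subseteq[n]}\max\{0,-\mu(p_I)\}.
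$$
The suprema range over all finite alphabets and all joint laws with $h>0$.

Equation (1) gives the trivial bound $A_n^\pm\le2^n$.

### 2.2 Integer Indices and Indices at Most One

**Proposition 2.2.**

1. If $\alpha\ge2$ is an integer, then $\mu\ge0$. Hence $V_n(\alpha)=0$ and $A_n^+(\alpha)=1$.
2. If $0<\alpha\le1$, then $A_n^\pm(\alpha)\ge2^n/n^{O(1)}$ for large $n$.

*Proof.* For part 1, draw $\alpha$ independent samples from $P$. Let $D$ be the set of coordinates on which they do not all agree. Then $Z_\alpha(S)=\Pr[D\cap S=\emptyset]$, so inclusion-exclusion turns (2) into
$$
(\alpha-1)\,\mu(p_I)=\Pr[D=I].\tag{3}
$$
Thus $0\le I_n\le h$, and $I_n=h$ when all variables coincide.

For part 2, evaluate a uniformly random polynomial of degree less than $t$ at $n$ distinct points of a large finite field $\mathbb F$, as in [16]. Then $X_S$ is uniform on $|\mathbb F|^{\min(|S|,t)}$ values. For $\alpha=1$, this gives $I_n/h=(-1)^{t-1}\binom{n-2}{t-1}/t$. For $\alpha<1$, the ratio $I_1(X_S)/h$ tends to the indicator of $|S|\ge t$ as $|\mathbb F|\to\infty$, so $I_n/h\to(-1)^{t-1}\binom{n-1}{t-1}$. Take $t=\lfloor n/2\rfloor$ and $t=\lfloor n/2\rfloor+1$. ∎

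## 3 The Extremal Size of Hu's Measure

We state the main theorem in Section 3.1 and construct the examples behind it in Section 3.2. Section 3.3 draws a consequence for infinitely many variables.

### 3.1 A Formulation of the Main Theorem

For $a>1$, put
$$
\kappa_a:=\max\Big\{\tfrac1{15},\ (2\ln2)\sqrt{a-1}\Big\}.
$$

**Theorem 3.1 (Extremal Tsallis Diagrams; See Proof 3).** Fix a non-integer $\alpha>1$. As $n\to\infty$,
$$
2^n\exp\big(-\pi\sqrt{2\alpha n}-O(\ln n)\big)\ \le\ A_n^\pm(\alpha)\ \le\ 2^n\exp\big(-(\kappa_\alpha-o(1))\sqrt n\big),\tag{4}
$$
$$
3^n\exp\big(-2\pi\sqrt{2\alpha n/3}-O(\ln n)\big)\ \le\ V_n(\alpha)\ \le\ 3^n\exp\big(-(\kappa_\alpha-o(1))\sqrt{2n/3}\big).\tag{5}
$$
The lower bounds are attained by exchangeable binary variables. In particular, there is an $n_0(\alpha)$ such that for all $n\ge n_0(\alpha)$,
$$
\frac{A_n^+(\alpha)}{2^n},\ \frac{A_n^-(\alpha)}{2^n},\ \frac{V_n(\alpha)}{3^n}\ \in\ \Big[e^{-6\sqrt{\alpha n}},\ e^{-\sqrt{\alpha n}/20}\Big].\tag{6}
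$$

For large $n$, we therefore have the two linear inequalities
$$
\pm I_n(X_1;\dots;X_n)\le 2^ne^{-\sqrt{\alpha n}/20}\,I_1(X_1\cdots X_n).
$$
By Proposition 2.2, both fail for Shannon entropy.

The coefficient of $\sqrt n$ in the upper bound stays away from zero as $\alpha\downarrow1$, although no such term is present at $\alpha=1$. This is consistent with continuity in $\alpha$ because the threshold $n_0$ depends on $\alpha$.

### 3.2 Explicit Construction of Nearly Extremal Distributions

Let $Q_\rho$ be the law of $n$ independent bits, each equal to $0$ with probability $\rho$. We add a little weight to the all-zero word:
$$
P_{\rho,\varepsilon}:=\frac{Q_\rho+\varepsilon\,\delta_{0\cdots0}}{1+\varepsilon}.
$$
Up to a bounded error, the atoms of this law are high-order differences of $j\mapsto(\varepsilon+\rho^j)^\alpha$. The next lemma evaluates them.

**Lemma 3.2 (See Proof 1).** Fix a non-integer $\alpha>1$. Let $k\to\infty$, and let $\gamma=\gamma(k)>0$ and $b=b(k)$ satisfy $k\gamma^2\to\nu\in(0,\infty)$ and $|b-k/2|\le1$. Then
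$$
\sum_{j=0}^k(-1)^j\binom kj\big(e^{-\gamma b}+e^{-\gamma j}\big)^\alpha
=c\,2^k\gamma^{\alpha+1}e^{-\pi^2/\gamma-\alpha\gamma b}\Big(\cos\big(\pi(b-\tfrac\alpha2)\big)+o(1)\Big),
$$
where $c\ne0$ depends only on $\alpha$ and $\nu$.

Two losses compete here. Increasing $\gamma$ sharpens the transition at $j=b$ and improves the factor $e^{-\pi^2/\gamma}$. It also moves the transition to smaller probabilities, which costs $e^{-\alpha\gamma b}$. Balancing the two produces the square root.

**Proposition 3.3 (See Proof 2).** Fix a non-integer $\alpha>1$. Let $k=k(n)\le n$ be such that $k/n$ has a positive limit. Choose $b\in\frac\alpha2+\mathbb Z$ with $|b-k/2|\le1$, and set
$$
\gamma=\frac{\pi}{\sqrt{\alpha(n-k/2)}},\qquad\rho=e^{-\gamma},\qquad\varepsilon=\rho^{\,n-k+b}.
$$
Under $P_{\rho,\varepsilon}$, all atoms $p_I$ with $|I|=k$ have the same measure
$$
\mu(p_I)=(-1)^{b-\alpha/2}\,(c'+o(1))\;2^k\,n^{-(\alpha+1)/2}\exp\big(-2\pi\sqrt{\alpha(n-k/2)}\big),
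$$
where $c'\ne0$ depends only on $\alpha$ and $\lim k/n$.

There are always two consecutive admissible values of $b$, so both signs occur. These laws lie within total variation distance $\varepsilon=e^{-\Omega(\sqrt n)}$ of $Q_\rho$, whose diagram is nonnegative.

### 3.3 A Consequence for Infinitely Many Variables

For $\alpha>1$, all joint entropies are at most $1/(\alpha-1)$. One might therefore expect an infinite sequence of variables to have a diagram of finite mass.

**Corollary 3.4.** For $\alpha>1$, the following are equivalent:

1. $\alpha$ is an integer.
2. For every sequence $X_1,X_2,\dots$ of random variables, there are a finite signed measure $\mu$ and measurable sets $\widetilde X_i$ with $\mu\big(\bigcup_{i\in S}\widetilde X_i\big)=I_1(X_S)$ for all finite $S$.

*Proof.* If $\alpha$ is an integer, let $\mu$ be $1/(\alpha-1)$ times the law of the random set $D\subseteq\mathbb N$ from Proposition 2.2, and let $\widetilde X_i=\{D:i\in D\}$.

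Conversely, inclusion-exclusion shows that every interaction information among the $X_i$ is a value of $\mu$. A finite signed measure is bounded. For non-integer $\alpha$, concatenating independent blocks from Proposition 3.3, with $k=n\to\infty$, gives a sequence with unbounded interaction informations. ∎

## 4 An Upper Bound from Projections of Codes

We first bound alternating sums over hitting sets, then pass to codes, and finally pass to distributions by sampling. This section does not depend on Section 3.

### 4.1 Alternating Sums over Hitting Sets

For a family $\mathcal D$ of subsets of $[n]$, define
$$
e(\mathcal D):=\sum_{\substack{S\subseteq[n]\\ S\cap D\ne\emptyset\ \text{for all }D\in\mathcal D}}(-1)^{|S|}.
$$

**Lemma 4.1 (See Proof 4).** For every $\eta\in(0,1)$ there is a $w_0$ with the following property. Let $w_0\le w\le n/w_0$. Assume that all members of $\mathcal D$ have size at most $w$, or that $n|\mathcal D|\le2^w$. Then
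$$
|e(\mathcal D)|\le2^{\,n-(1-\eta)n/w}.
$$

With an unspecified positive constant in place of $1-\eta$, this follows from known bounds on the correlation of CNF formulas with parity [9, 12]. We give a direct proof, which supplies the constant used in $\kappa_a$.

### 4.2 Alternating Sums of Projection Sizes

A *code* is a finite set $\mathcal C$ of words of length $n$ over arbitrary alphabets. Write $\mathcal C_S=\{x_S:x\in\mathcal C\}$ and
$$
\chi(\mathcal C):=\sum_{S\subseteq[n]}(-1)^{|S|}|\mathcal C_S|.
$$
Order the words, and let $\mathcal D_x$ consist of the sets $\{i:x_i\ne y_i\}$ for the words $y$ preceding $x$. Counting each projection at the first word that produces it gives
$$
\chi(\mathcal C)=\sum_{x\in\mathcal C}e(\mathcal D_x).\tag{7}
$$

For a code with $2^{L\sqrt n}$ words, Lemma 4.1 now saves a factor of about $2^{-\sqrt n/L}$. That saving deteriorates as $L$ grows, and would give a coefficient tending to zero as $\alpha\downarrow1$. The following bound removes $L$ from the exponent.

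**Proposition 4.2 (See Proof 5).** Fix $L>0$. For all sufficiently large $n$, every code with $|\mathcal C|\le2^{L\sqrt n}$ satisfies
$$
|\chi(\mathcal C)|\le|\mathcal C|\,2^ne^{-\sqrt n/15}.
$$

The proof reveals random coordinates. After discarding a very small fraction of the words, those that remain indistinguishable differ in at most $4\sqrt n$ places within a large set of coordinates. Lemma 4.1 then applies with $w=4\sqrt n$.

**Corollary 4.3 (See Proof 6).** Fix $a>1$. Uniformly over all codes of length $n$,
$$
|\chi(\mathcal C)|\le|\mathcal C|^a\,2^n\exp\big(-(\kappa_a-o(1))\sqrt n\big).
$$

### 4.3 From Codes to Interaction Information

A non-integer power is an integral of exponentials, up to Taylor terms. Moreover, $1-e^{-tp}$ is the probability that an event of probability $p$ occurs in a Poisson sample of mean size $t$. Interaction information can thus be written as an integral of expected values of $\chi$ over sampled codes, with Taylor terms controlled by (3).

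**Theorem 4.4 (See Proof 7).** Fix a non-integer $\alpha>1$. Uniformly over all joint laws of $n$ variables,
$$
|I_n|\le h\cdot2^n\exp\big(-(\kappa_\alpha-o(1))\sqrt n\big).
$$

## 5 Discussion

### 5.1 Major Findings

For $\alpha>1$, the signed measure of [13] is nonnegative for all $n$ exactly at the integers. At every other index, a single atom can come within a subexponential factor of the trivial bound $2^nh$, even for nearly independent bits. That factor is $e^{-\Theta(\sqrt{\alpha n})}$, and larger alphabets or more complicated dependence cannot change its form.

### 5.2 The Context of this Work

Equation (3) is Ellerman's observation [6] with $\alpha$ samples in place of two. Secret sharing was used to realize threshold profiles of an information function by Ibinson, Linden, and Winter [11].

Evaluating high-order differences by complex integrals is classical; see Flajolet and Sedgewick [7]. A root-exponential rate of the same form occurs in Stahl's theorem on rational approximation of $x^\alpha$ [17], although we do not use that theorem.

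Up to sign, $e(\mathcal D)$ is the reduced Euler characteristic of a simplicial complex. Adamaszek [1] studies extremal questions for complexes with small minimal non-faces. The pairing in Proof 4 is a variant of the matching trees of [3]. Revealing random coordinates to simplify a distribution is the pinning technique of [14, 15]. Our version averages over the revealing process and needs an exceptional probability as small as $e^{-\Omega(\sqrt n)}$.

### 5.3 Unanswered Questions and Future Directions

**The exact coefficient.** Does $n^{-1/2}\ln\big(2^n/A_n^\pm(\alpha)\big)$ converge, and is the limit a constant multiple of $\sqrt\alpha$? Theorem 3.1 places all its limit points in $[\kappa_\alpha,\pi\sqrt{2\alpha}]$.

**The passage to Shannon entropy.** We keep $\alpha$ fixed. It remains to describe the transition from a root-exponential saving to a polynomial one when $\alpha-1$ tends to zero with $n$.

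### 5.4 Conclusion

The chain rule gives every Tsallis entropy an information diagram. For $\alpha>1$, the regions of these diagrams stay bounded as variables are added only when $\alpha$ is an integer.

## Appendix A: Proofs for Section 3

**Proof 1 for Lemma 3.2.** Denote the sum by $F$. Let $r=\lceil\alpha\rceil$ and
$$
R(u):=(1+u)^\alpha-\sum_{l=0}^{r-1}\binom\alpha lu^l,\qquad\beta(s):=\frac{\Gamma(s)\Gamma(-\alpha-s)}{\Gamma(-\alpha)}.
$$
Suppose $0<\operatorname{Re}s<r-\alpha$ and put $z=\alpha+s$. Integrating by parts $r$ times, with vanishing boundary terms, and using Euler's beta integral gives
$$
\int_0^\infty R(u)u^{-z-1}\,du=\prod_{l=0}^{r-1}\frac{\alpha-l}{z-l}\int_0^\infty(1+u)^{\alpha-r}u^{r-z-1}\,du=\beta(s).
$$
By Stirling's formula, $\beta$ decays exponentially in vertical strips. More precisely, the reflection formula and $\Gamma(s)/\Gamma(s+\alpha+1)\sim s^{-\alpha-1}$ give
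$$
\beta(\mathrm i\xi)\sim\frac{2\pi}{\Gamma(-\alpha)}\,e^{\mathrm i\pi\alpha/2}\,\xi^{-\alpha-1}e^{-\pi\xi}\qquad(\xi\to+\infty).\tag{8}
$$
Mellin inversion yields $R(u)=\frac1{2\pi\mathrm i}\int\beta(s)u^{\alpha+s}ds$, along any vertical line in the strip $0<\operatorname{Re}s<r-\alpha$.

Substitute $u=e^{\gamma(j-b)}$, multiply by $(-1)^j\binom kje^{-\alpha\gamma j}$, and sum over $j$. The polynomial part of $R$ contributes
$$
\sum_{l<r}\binom\alpha le^{-\gamma bl}\big(1-e^{-\gamma(\alpha-l)}\big)^k=O(1).
$$
Hence
$$
F=\frac{e^{-\alpha\gamma b}}{2\pi\mathrm i}\int\beta(s)\,e^{-\gamma bs}(1-e^{\gamma s})^k\,ds+O(1).
$$
The factor $(1-e^{\gamma s})^k$ cancels the simple pole of $\beta$ at $0$, so we may move the line to $\operatorname{Re}s=0$. The segment $|s|\le1$ contributes $O(1)$, since there $|\beta(s)|=O(1/|s|)$ and $|1-e^{\gamma s}|\le\gamma|s|$. By conjugate symmetry,
$$
F=\frac{e^{-\alpha\gamma b}}{\pi}\operatorname{Re}\int_1^\infty\beta(\mathrm i\xi)\,e^{-\mathrm i\gamma b\xi}(1-e^{\mathrm i\gamma\xi})^k\,d\xi+O(1).\tag{9}
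$$

Put $\xi_0=\pi/\gamma$ and $\xi=\xi_0+y$. The integral in (9) equals
$$
2^k\beta(\mathrm i\xi_0)e^{-\mathrm i\pi b}\int_{1-\xi_0}^\infty\frac{\beta(\mathrm i(\xi_0+y))}{\beta(\mathrm i\xi_0)}\cos^k\!\Big(\frac{\gamma y}2\Big)\,e^{\mathrm i\gamma y(k/2-b)}\,dy.
$$
For fixed $y$, the last integrand tends to $e^{-\pi y-\nu y^2/8}$. For $y\ge0$, it is $O(e^{-\pi y})$ by (8). For $1-\xi_0\le y\le0$, we use $\xi_0/(\xi_0+y)\le1+|y|$ and the inequality $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$. For large $k$, these bound the integrand by
$$
O\big((1+|y|)^{\alpha+1}e^{\pi|y|-\nu y^2/16}\big).
$$
By dominated convergence, the last integral tends to $J:=\int_{\mathbb R}e^{-\pi y-\nu y^2/8}dy>0$.

Inserting (8) into (9) proves the formula with $c=2J/(\pi^{\alpha+1}\Gamma(-\alpha))$. The term $O(1)$ is absorbed because the prefactor is $2^ke^{-O(\sqrt k)}$. ∎

**Proof 2 for Proposition 3.3.** Put $\sigma=\rho^\alpha+(1-\rho)^\alpha\in(0,1)$. Separating the all-zero value of $X_S$ from the others gives
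$$
(1+\varepsilon)^\alpha Z_\alpha(S)=(\varepsilon+\rho^{|S|})^\alpha-\rho^{\alpha|S|}+\sigma^{|S|}.
$$
Let $F$ be the sum in Lemma 3.2. For $|I|=k$, Equation (2) yields
$$
(\alpha-1)(1+\varepsilon)^\alpha\mu(p_I)=\rho^{\alpha(n-k)}F-\rho^{\alpha(n-k)}(1-\rho^\alpha)^k+\sigma^{n-k}(1-\sigma)^k.
$$
The last two terms have absolute value at most $1$, and $\varepsilon\to0$. Both $k\gamma^2$ and $n\gamma^2$ have positive finite limits, so Lemma 3.2 applies. The claim follows from
$$
\frac{\pi^2}{\gamma}+\alpha\gamma(n-k+b)=2\pi\sqrt{\alpha(n-k/2)}+o(1).\qquad∎
$$

**Proof 3 for Theorem 3.1.** *Lower bounds.* Recall that $h\le1/(\alpha-1)$. Proposition 3.3 with $k=n$ gives the lower bound in (4), for either sign. For (5), take $k=\lfloor2n/3\rfloor$ and choose $b$ so that the atoms with $|I|=k$ are negative. There are $\binom nk$ of them, and $\binom nk2^k\ge3^n/n^{O(1)}$.

*Upper bounds.* The upper bound in (4) is Theorem 4.4. For (5), let $A_k=\max(A_k^+,A_k^-)$. Apply the definition of $A_k$ to each conditional law in (1) and use the chain rule:
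$$
|\mu(p_I)|\le A_{|I|}\cdot X_{I^c}.I_1(X_I)\le A_{|I|}\,h.
$$
Consequently,
$$
\frac{V_n}{3^n}\le\sum_{k=1}^n\binom nk\Big(\frac23\Big)^k\Big(\frac13\Big)^{n-k}\frac{A_k}{2^k}.
$$
Fix a small $\delta>0$. Since $A_k\le2^k$, the terms with $k<(2/3-\delta)n$ sum to at most $e^{-2\delta^2n}$ by Hoeffding's inequality. Bound the other terms by (4), and then let $\delta\to0$.

Finally, (6) follows from $\pi\sqrt2<2\pi\sqrt{2/3}<6$, from $\kappa_\alpha\ge\sqrt\alpha/16$, and from $\sqrt{2/3}/16>1/20$. ∎

## Appendix B: Proofs for Section 4

**Proof 4 for Lemma 4.1.** A *cell of depth $j$* is specified by a triple $(U,Y,\mathcal E)$. Here $U$ is a union of $j$ members of $\mathcal D$, the set $Y\subseteq U$ has size $j$, and $\mathcal E\subseteq\mathcal D$. The cell consists of all $S\subseteq[n]$ such that
$$
S\cap U=Y\quad\text{and}\quad S\setminus U\text{ meets every member of }\mathcal E.
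$$
Thus $e(\mathcal D)$ is the sum of $(-1)^{|S|}$ over the cell $(\emptyset,\emptyset,\mathcal D)$.

*Splitting a cell.* Pick $v\notin U$. Pair each member $S$ not containing $v$ with $S\cup\{v\}$, which is also a member. Paired sets cancel. A member $S$ is unpaired exactly when some $D\in\mathcal E$ satisfies $D\cap(S\setminus U)=\{v\}$.

List the members of $\mathcal E$ containing $v$ as $D_1,\dots,D_l$. The unpaired sets for which $D_i$ is the first such $D$ form precisely the cell
$$
\big(U\cup D_i,\ Y\cup\{v\},\ \mathcal E\setminus\{D_i,\dots,D_l\}\big).
$$
So the unpaired sets are partitioned into cells of depth $j+1$.

Their number is the number of members containing $v$ minus the number not containing $v$. Averaging over $v\notin U$, we can choose $v$ so that this is at most
$$
\sum_{S\text{ in the cell}}\frac{2|S\setminus U|-(n-|U|)}{n-|U|}.\tag{10}
$$

*Iteration.* Fix $\delta\in(0,1/3)$ and put
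$$
k=\Big\lfloor\frac{(1-3\delta)n}{2w}\Big\rfloor,\qquad\theta(u)=\frac{2\delta+u}{1-\delta-u}.
$$
Start from the cell of depth $0$. At each depth $j<k$, discard the cells with $|U|>jw+\delta n$. All other cells have $U\ne[n]$, and we split them as above. The cells produced at any one depth are disjoint.

If all members of $\mathcal D$ have size at most $w$, nothing is discarded. Otherwise, there are at most $(n|\mathcal D|)^j\le2^{jw}$ pairs $(U,Y)$ at depth $j$, each compatible with $2^{n-|U|}$ sets. In both cases, at most $2^{n-\delta n}$ sets are discarded at each depth.

Let $N_j$ be the total number of sets in the cells produced at depth $j$. Every summand in (10) is at most $1$. In a retained cell, the summand of a set with $2|S|-n\le\delta n$ is at most $\theta(jw/n)$, because its numerator is at most $2|S|-n+|U|$. Hoeffding's inequality bounds the number of other sets, so
$$
N_{j+1}\le\theta(jw/n)\,N_j+2^ne^{-\delta^2n/2}.
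$$
On $[0,(1-3\delta)/2]$, the function $\theta$ is increasing and at most $1$. Therefore
$$
\frac{|e(\mathcal D)|}{2^n}\le\exp\Big(\frac nw\int_0^{kw/n}\ln\theta(u)\,du\Big)+ke^{-\delta^2n/2}+k2^{-\delta n}.\tag{11}
$$

We have $\int_0^{1/2}\ln\frac u{1-u}\,du=-\ln2$. Choosing first $\delta$ small and then $w_0$ large thus makes the integral in (11) at most $-(1-\eta/2)\ln2$. With $x=n/w\ge w_0$, we have $k\le x$ and $n\ge w_0x$. The right-hand side of (11) is then at most
$$
2^{-(1-\eta/2)x}+xe^{-\delta^2w_0x/2}+x2^{-\delta w_0x},
$$
which is at most $2^{-(1-\eta)x}$ when $w_0$ is large enough. ∎

**Proof 5 for Proposition 4.2.** We may assume $m:=|\mathcal C|\ge1$. Put $T=\lfloor n/2\rfloor$ and $\tau=n^{-1/4}$.

*Revealing coordinates.* Choose a uniformly random sequence $Q=(i_1,\dots,i_T)$ of distinct coordinates. Form $S_0\subseteq Q$ by keeping each one with probability $1/2$, independently. Independently choose a uniform word $x\in\mathcal C$.

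Let $\mathcal C^t$ be the set of words that agree with $x$ on $S_0\cap\{i_1,\dots,i_t\}$. Among the coordinates outside $\{i_1,\dots,i_t\}$, define:

- $B_t$, those at which no symbol has relative frequency at least $1-\tau$ in $\mathcal C^t$;
- $R_t$, those at which the symbol of $x$ has relative frequency at most $\tau$ in $\mathcal C^t$.

If $i_{t+1}\in S_0\cap B_t$, then $|\mathcal C^{t+1}|\le(1-\tau)|\mathcal C^t|$. Since $x\in\mathcal C^T$, this happens at most $(\ln m)/\tau=O(n^{3/4})$ times. If $i_{t+1}\in S_0\cap R_t$, then $|\mathcal C^{t+1}|\le\tau|\mathcal C^t|$. This happens at most $\ln m/\ln(1/\tau)=o(\sqrt n)$ times. Given $x$ and the first $t$ steps, these two events have probabilities at least $|B_t|/(2n)$ and $|R_t|/(2n)$, respectively.

Suppose adapted indicators $\zeta_t$ have conditional means $q_t$, and $\sum_t\zeta_t\le d$ always holds. The conditional mean of $e^{-\zeta_t}$ is at most $e^{-q_t/2}$, so $\operatorname E\exp\sum_t(q_t/2-\zeta_t)\le1$. Markov's inequality gives
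$$
\Pr\Big[\sum_tq_t\ge s\Big]\le e^{d-s/2}.\tag{12}
$$
Call $x$ *good* for $(Q,S_0)$ if
$$
\sum_{t<T}|B_t|\le\frac{Tn}{20}\qquad\text{and}\qquad\sum_{t<T}|R_t|\le T\sqrt n.
$$
Applying (12) to each of the two events shows
$$
\Pr[x\text{ is not good}]\le e^{O(n^{3/4})-T/80}+e^{o(\sqrt n)-T/(4\sqrt n)}\le e^{-(1/8-o(1))\sqrt n}.\tag{13}
$$

*Good words are close.* Fix $(Q,S_0)$ and partition the good words into classes according to their values on $S_0$. Consider one class $G$. Its words share the same sets $\mathcal C^t$ and $B_t$.

Let $W$ consist of the coordinates outside $Q$ that belong to $B_t$ for fewer than $T/2$ values of $t<T$. Goodness excludes at most $n/10$ coordinates outside $Q$, so $|W|\ge2n/5$.

Suppose $x,y\in G$ differ at $i\in W$. For more than $T/2$ values of $t$, some symbol has frequency at least $1-\tau$ at coordinate $i$. At least one of $x_i,y_i$ differs from that symbol, so $i\in R_t(x)\cup R_t(y)$. Summing over $t$ shows that $x$ and $y$ differ in at most $2T\sqrt n/(T/2)=4\sqrt n$ coordinates of $W$.

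*Cancellation.* Fix $S\setminus W$, subject to $S\cap Q=S_0$, and let $S\cap W$ vary. Order $G$. A word $x\in G$ is the first with its projection onto $S$ exactly when $S\cap W$ meets $\{i\in W:x_i\ne y_i\}$ for every earlier $y\in G$ that agrees with $x$ on $S\setminus W$. All these sets have size at most $4\sqrt n$.

Apply Lemma 4.1 on the ground set $W$. Summing over $x\in G$ and over the choices of $S\setminus W$ gives
$$
\Big|\sum_{S:\,S\cap Q=S_0}(-1)^{|S|}|G_S|\Big|\le|G|\,2^{n-T}\,2^{-(1-o(1))\sqrt n/10}.
$$
When $S\cap Q=S_0$, different classes have disjoint projections onto $S$. Hence $|\mathcal C_S|$ differs from $\sum_G|G_S|$ by at most the number of words that are not good. Summing over $S_0$, averaging over $Q$, and using (13), we obtain
$$
|\chi(\mathcal C)|\le m\,2^n\Big(2^{-(1-o(1))\sqrt n/10}+e^{-(1/8-o(1))\sqrt n}\Big).
$$
Both $(\ln2)/10$ and $1/8$ exceed $1/15$, which proves the claim. ∎

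**Proof 6 for Corollary 4.3.** Let $m=|\mathcal C|\ge1$ and $b=a-1$. We treat the two terms in the definition of $\kappa_a$ separately.

If $m\le2^{\sqrt n/b}$, Proposition 4.2 gives the bound with coefficient $1/15$. Otherwise, the same bound follows from $|\chi(\mathcal C)|\le m2^n\le m^a2^{n-\sqrt n}$.

For the second coefficient, Equation (7) shows that it suffices to prove
$$
|e(\mathcal D)|\le(mn)^b\,2^{\,n-2\sqrt{bn}+o(\sqrt n)}\qquad\text{whenever }|\mathcal D|\le m.
$$
This is trivial if $\log(mn)\ge2\sqrt{n/b}$. Otherwise, apply Lemma 4.1 with $w=\max\{\log(mn),\frac12\sqrt{n/b}\}$ to get $|e(\mathcal D)|\le2^{n-n/w+o(\sqrt n)}$. It remains to note that
$$
\frac nw+b\log(mn)\ge2\sqrt{bn}.
$$
For $w=\log(mn)$, this is the inequality of arithmetic and geometric means. For the other value of $w$, the first summand alone equals $2\sqrt{bn}$. ∎

**Proof 7 for Theorem 4.4.** For real $s\ge1$, write $\Phi_s=\sum_S(-1)^{|S|}Z_s(S)$, so that $\Phi_\alpha=(\alpha-1)I_n$. Let $x^*$ be a most likely word under $P$, and put $\lambda=1-P(x^*)$. Since $Z_\alpha([n])\le P(x^*)^{\alpha-1}$, we have
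$$
(\alpha-1)h\ge1-(1-\lambda)^{\alpha-1}\ge\min(1,\alpha-1)\,\lambda.\tag{14}
$$
For an integer $j\ge1$, the argument for (3) shows that $\Phi_j$ is the probability that $j$ independent samples are non-constant in every coordinate. At least one sample must then differ from $x^*$, so
$$
0\le\Phi_j\le j\lambda.\tag{15}
$$

Let $\mathcal C(t)$ be the set of words seen in a Poisson number, with mean $t$, of independent samples from $P$. Then $\operatorname E|\mathcal C(t)_S|=\sum_x\big(1-e^{-tP(X_S=x)}\big)$. We use the Cauchy–Saalschütz formula, valid for non-integer $\alpha>0$ and $p\ge0$:
$$
p^\alpha=\frac1{\Gamma(-\alpha)}\int_0^\infty\Big(e^{-tp}-\sum_{0\le j<\alpha}\frac{(-tp)^j}{j!}\Big)\frac{dt}{t^{\alpha+1}}.
$$
Summing it over $p=P(X_S=x)$ with signs $(-1)^{|S|}$ gives
$$
\Phi_\alpha=\frac1{\Gamma(-\alpha)}\int_0^\infty g(t)\,\frac{dt}{t^{\alpha+1}},
$$
where
$$
g(t)=\sum_{j>\alpha}\frac{(-t)^j}{j!}\Phi_j=-\operatorname E\chi(\mathcal C(t))-\sum_{1\le j<\alpha}\frac{(-t)^j}{j!}\Phi_j.\tag{16}
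$$

For $t\le1$, the first expression in (16) and the bound (15) give $|g(t)|\le e\lambda t^{\lceil\alpha\rceil}$. For $t\ge1$, the finite sum in the second expression has absolute value at most $e\lambda t^{\lfloor\alpha\rfloor}$. Since $\alpha$ is not an integer, both contribute $O(\lambda)$ to the integral.

It remains to bound $\operatorname E\chi(\mathcal C(t))$ for $t\ge1$. Fix $a\in(1,\alpha)$ and write the bound of Corollary 4.3 as $|\chi(\mathcal C)|\le M_n|\mathcal C|^a$. Let $N$ be the number of samples different from $x^*$. It is Poisson with mean $\lambda t$.

If $N=0$, the code has at most one word, so $\chi(\mathcal C(t))=0$. Otherwise $|\mathcal C(t)|\le2N$. A Poisson variable of mean $u$ has $a$-th moment $O(u+u^a)$. Hence
$$
|\operatorname E\chi(\mathcal C(t))|\le M_n\operatorname E(2N)^a=O(M_n\lambda t^a)\qquad(t\ge1).
$$
As $a<\alpha$, this is integrable against $t^{-\alpha-1}$ on $[1,\infty)$. Together with (14), we conclude that
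$$
|I_n|=O\big((1+M_n)\,h\big)\le h\cdot2^n\exp\big(-(\kappa_a-o(1))\sqrt n\big).
$$
This holds for every $a\in(1,\alpha)$, and $\kappa_a\to\kappa_\alpha$ as $a\uparrow\alpha$. ∎

## References

[1] M. Adamaszek. Extremal problems related to Betti numbers of flag complexes. *Discrete Applied Mathematics* 173, 2014.

[2] J. Baslingker and B. Dan. Partial divisibility of random sets and powers of completely monotone functions. arXiv:2312.02766.

[3] M. Bousquet-Mélou, S. Linusson, and E. Nevo. On the independence complex of square grids. *Journal of Algebraic Combinatorics* 27, 2008.

[4] Z. Daróczy. Generalized information functions. *Information and Control* 16, 1970.

[5] K. J. A. Down and P. A. M. Mediano. Algebraic representations of entropy and fixed-parity information quantities. arXiv:2409.04845. See also arXiv:2409.03732.

[6] D. Ellerman. Logical information theory: new logical foundations for information theory. *Logic Journal of the IGPL* 25, 2017.

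[7] P. Flajolet and R. Sedgewick. Mellin transforms and asymptotics: finite differences and Rice's integrals. *Theoretical Computer Science* 144, 1995.

[8] S. Furuichi. Information theoretical properties of Tsallis entropies. *Journal of Mathematical Physics* 47, 2006.

[9] J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing* 43, 2014.

[10] Hu Kuo Ting. On the amount of information. *Theory of Probability and its Applications* 7, 1962.

[11] B. Ibinson, N. Linden, and A. Winter. All inequalities for the relative entropy. *Communications in Mathematical Physics* 269, 2007.

[12] R. Impagliazzo, W. Matthews, and R. Paturi. A satisfiability algorithm for $\mathrm{AC}^0$. *SODA*, 2012.

[13] L. Lang, P. Baudot, R. Quax, and P. Forré. Information decomposition diagrams applied beyond Shannon entropy: a generalization of Hu's theorem. *Compositionality* 7(1), 2025. arXiv:2202.09393.

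[14] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19, 2008.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[16] A. Shamir. How to share a secret. *Communications of the ACM* 22, 1979.

[17] H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Mathematica* 190, 2003.

[18] C. Tsallis. Possible generalization of Boltzmann–Gibbs statistics. *Journal of Statistical Physics* 52, 1988.

[19] R. W. Yeung. A new outlook on Shannon's information measures. *IEEE Transactions on Information Theory* 37, 1991.
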